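\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{cov}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eop}{\hfill$\Box$}

\title{A Short Proof of Type-I Error Control for the\\
Double GANs Conditional Independence Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives an elementary proof that the double GANs test of
conditional independence, due to Shi, Xu, Bergsma and Li, has asymptotically
exact level. The usual argument combines a high-dimensional central limit
theorem, estimation of a large covariance matrix, a Gaussian comparison theorem
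and an anti-concentration inequality. We compute the moments of the bootstrap
$p$-value instead. Place the coordinates of the statistic and of $r$ bootstrap
replicates in the rows of one array. It suffices to show that the largest entry
falls in the row of the statistic with probability tending to $1/(r+1)$. This
follows from one Lindeberg replacement and one integration by parts, both
applied to softmax weights. The proof is self-contained, and it covers the full
range of generator rates, a diverging dimension, and polynomially many
transformation functions. It also works under a weaker variance condition, and
the double-robustness rate and the consistency of the test follow with little
extra work.
\end{abstract}

\section{Introduction}

Many questions in causal inference and graphical modeling ask whether two
variables $X$ and $Y$ remain related once a third variable $Z$ is accounted
for. From $n$ independent copies $(X_i,Y_i,Z_i)$ of $(X,Y,Z)$, one wishes to
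test
\[
\mathcal H_0:\ X\text{ and }Y\text{ are conditionally independent given }Z .
\]
For high-dimensional $Z$, \citet{shi} proposed to learn the laws of $X|Z$ and
$Y|Z$ with two generative adversarial networks (GANs). Their statistic is the
largest of many studentized residual covariances, and it is calibrated by a
multiplier bootstrap. Their main result, Theorem 3 of that paper, states that
the $p$-value satisfies $\Pr(p\le\alpha)=\alpha+o(1)$ under $\mathcal H_0$
when the two generators have errors of order $n^{-\kappa_x}$ and
$n^{-\kappa_y}$ with $\kappa_x+\kappa_y>1/2$.

Our aim is a simpler proof of that result. It rests on two observations.
First, let $q$ be the probability, given the data, that a bootstrap replicate
falls below the statistic. Then $\E q^r$ is the \emph{unconditional}
probability that the statistic exceeds $r$ replicates. If this tends to
$1/(r+1)$ for each fixed $r$, then $q$ is asymptotically uniform. Second, if
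$\xi$ is a centered random vector and $W_1,\ldots,W_r$ are standard normal
variables, all independent, then
\[
\xi,\quad W_1\xi,\quad\ldots,\quad W_r\xi
\]
are uncorrelated and have exactly the same covariance matrix. So the first two
moments do not distinguish the statistic from its replicates, and the value
$1/(r+1)$ comes from symmetry.

As a result, we never approximate the conditional law of the bootstrap,
estimate a covariance matrix, compare two Gaussian laws, or handle a random
critical value. The tools are Hoeffding's inequality, Taylor's formula,
Gaussian integration by parts, and the method of moments on $[0,1]$. The main
result is Theorem~\ref{thm:level}, and its entire proof is
Appendices~\ref{app:dr}--\ref{app:level}.

Section~\ref{sec:lit} discusses earlier arguments and what we borrow from them.
Section~\ref{sec:test} recalls the test, Section~\ref{sec:theory} states the
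results, and Section~\ref{sec:dis} comments on their scope. Proofs are in the
Appendix.

\section{Literature review on the validity of maximum-type tests}
\label{sec:lit}

Three lines of work bear on our proof. We describe each, and then say where it
stops short of our purpose.

\subsection{Gaussian approximation-based arguments}

\citet{shah} introduced the generalized covariance measure, including a
maximum-type version. They showed that its bias is a product of two regression
errors, and that the cross terms can be controlled by conditioning on one of
the two responses. Our proof of Theorem~\ref{thm:dr} uses their argument.

\citet{shi} pass through five auxiliary statistics to reach a maximum of sums
of independent terms, and then follow the scheme of \citet{cck13}. That scheme
approximates the maximum by a Gaussian maximum, proves that the sample
covariance matrix is entrywise consistent, and compares the two resulting
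Gaussian laws \citep{cck15}. An anti-concentration inequality \citep{cck17}
converts small perturbations into small changes of probability.
\citet{belloni18} formulate the scheme for general approximate means, and
\citet{cckk} give sharp Gaussian approximations. Quoting such results is the
shortest earlier route to the theorem that we know. Most of the work then lies
inside the quoted results, which deliver more than a statement about the level
requires. The doubly robust test of \citet{zhang} uses a kernel $U$-statistic,
and its analysis does not cover a growing maximum.

\subsection{Replicate-based arguments}

Studying several resampling replicates jointly and unconditionally goes back to
\citet{hoeffding}. \citet{bucher} show that bootstrap consistency is equivalent
to joint weak convergence of the statistic and its replicates to independent
copies of one limit. We take this viewpoint from them. Their equivalence
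assumes that the statistic has a weak limit, which need not exist when the
number of coordinates and the law of the data change with $n$. We therefore
keep track only of which replicate is largest. \citet{belloni24} obtain a
general Gaussian approximation for the location of a maximum, by combining
high-dimensional approximation techniques with a density bound for the
difference of two Gaussian maxima. Our Lemma~\ref{lem:rank} is a symmetric
special case of this kind of statement, and we prove it directly.

\subsection{Softmax-based arguments}

Lindeberg's replacement method for smooth functions of many variables is
developed in \citet{chatterjee06}, and \citet{deng} apply it to the bootstrap
for maxima. The integration by parts identity for softmax weights that we use
is standard in spin glass theory \citep{talagrand}, and it underlies the proof
of the Sudakov--Fernique inequality in \citet{chatterjee05}. The recent
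preprint \citet{intrinsic} derives anti-concentration for Gaussian maxima from
a single integration by parts with softmax weights, and is the closest work to
Step~3 of our proof of Lemma~\ref{lem:rank}. That argument shortens one
ingredient of the usual scheme. Here the total softmax weight of one row serves
both as the test function in the replacement and as the quantity controlled by
the integration by parts. Our contribution is this arrangement, together with
the reduction to moments. None of the individual tools is new.

\section{The double GANs-based testing procedure}
\label{sec:test}

We recall the procedure of \citet{shi}. Unless stated otherwise, the law of
$(X,Y,Z)$, including the dimension of $Z$, may depend on $n$. The sources of
auxiliary randomness (folds, training seeds, input noise, transformation
functions and multipliers) are independent of each other and of the data.

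\subsection{Test statistic}

Split the sample into a fixed number $L$ of folds. For the $\ell$th fold, train
one generator on the pairs $(X_i,Z_i)$ outside the fold, and another on the
pairs $(Y_i,Z_i)$ outside the fold. Call their conditional laws
$\widetilde P^{(\ell)}_{X|Z}$ and $\widetilde P^{(\ell)}_{Y|Z}$. For each $i$
in the fold, draw $M$ independent pseudo samples $\widetilde X_i^{(m)}$ and
$\widetilde Y_i^{(m)}$ from these laws at $Z=Z_i$. Let $\mathcal X$ and
$\mathcal Y$ be sets that contain the real and the generated values of $X$ and
$Y$. They may be the whole spaces.

Next draw $B$ functions $h_{1,b}$ of $X$ and $B$ functions $h_{2,b}$ of $Y$.
Each is a network
\begin{equation}\label{eq:net}
h(x)=\sum_{l=1}^{m_0}\gamma_l\,\mathrm{sigmoid}(w_l^\top x+\tau_l),
\end{equation}
with a fixed number $m_0$ of nodes, whose parameters are independent centered
normal variables of fixed variance. The intercepts $\tau_l$ may be omitted
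everywhere except in Theorem~\ref{thm:power}. For each of the $B^2$ pairs
$k=(b_1,b_2)$, write $f_k=h_{1,b_1}$, $g_k=h_{2,b_2}$, and
\[
R_{ik}=\Big\{f_k(X_i)-\frac1M\sum_{m=1}^M f_k(\widetilde X_i^{(m)})\Big\}
       \Big\{g_k(Y_i)-\frac1M\sum_{m=1}^M g_k(\widetilde Y_i^{(m)})\Big\}.
\]
Let $\bar R_k$ be the average over $i$, and let
$\widehat\sigma_k^2=(n-1)^{-1}\sum_i(R_{ik}-\bar R_k)^2$. The statistic is
\[
\widehat T=\max_k|\widehat S_{0k}|,\qquad
\widehat S_{0k}=\frac1{\sqrt n\,\widehat\sigma_k}\sum_{i=1}^nR_{ik}.
\]
For definiteness, a vanishing $\widehat\sigma_k$ in a denominator is read as
one.

\subsection{Bootstrap for the $p$-value}

Take independent standard normal multipliers $W_{ij}$, $j\ge1$, and put
\[
\widetilde T_j=\max_k|\widehat S_{jk}|,\qquad
\widehat S_{jk}=\frac1{\sqrt n\,\widehat\sigma_k}
\sum_{i=1}^nW_{ij}(R_{ik}-\bar R_k).
\]
With $J$ replicates, the $p$-value is
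$p=J^{-1}\sum_{j=1}^J\mathbb I(\widetilde T_j\ge\widehat T)$. Algorithm 2 of
\citet{shi} prints the inequality in the opposite direction. We use the
direction that rejects for large $\widehat T$, and we prove
Theorem~\ref{thm:level} for both.

\section{Asymptotic theory}
\label{sec:theory}

Define the true residuals and their product by
\[
u_{ik}=f_k(X_i)-\E\{f_k(X_i)|Z_i\},\qquad
v_{ik}=g_k(Y_i)-\E\{g_k(Y_i)|Z_i\},\qquad \xi_{ik}=u_{ik}v_{ik},
\]
and let $\sigma_k^2=\Var(\xi_{1k})$. The functions are held fixed in these
expectations. Write $\osc(h)=\sup h-\inf h$, taken over $\mathcal X$ or
$\mathcal Y$. We use three conditions.
\begin{itemize}
\item[(C1)] $M\ge c_0n$ and $B=O(n^c)$ for some constants $c_0,c>0$.
\item[(C2)] For some $0<\kappa_x,\kappa_y<1/2$ and every $\ell$,
\begin{align*}
\int\dtv^2\big(\widetilde P^{(\ell)}_{X|Z=z},P_{X|Z=z}\big)P_Z(dz)
 &=O_p(n^{-2\kappa_x}),\\
\int\dtv^2\big(\widetilde P^{(\ell)}_{Y|Z=z},P_{Y|Z=z}\big)P_Z(dz)
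 &=O_p(n^{-2\kappa_y}),
\end{align*}
where $\dtv(P,Q)=\sup_A|P(A)-Q(A)|$.
\item[(C3)] There is a nonrandom $K=n^{o(1)}$ such that, with probability
tending to one, $0<\osc(f_k)\,\osc(g_k)\le K\sigma_k$ for all $k$.
\end{itemize}

The assumptions of \citet{shi} imply these conditions. They take $M$
proportional to $n$ and $B=O(n^c)$, and they assume the rates in (C2) in
expectation. They also assume that the variance of the residual product is at
least a constant $c^*>0$ for all pairs of networks. Now
$\osc(h)\le\sum_l|\gamma_l|$, and with probability tending to one all the
$O(B)$ normal parameters are at most a constant times $\sqrt{\log n}$ in
absolute value. So their variance bound, even if imposed only on the sampled
pairs, gives (C3) with $K=O(\log n)$.

There is a reason to prefer (C3). A constant lower bound on the variance cannot
literally hold over all networks, because the weights $\gamma_l$ can be
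arbitrarily small. Condition (C3), like the test, is unaffected by rescaling.
The next proposition is not needed for the theorems, but it shows that (C3)
does hold for the random networks in a standard setting.

\begin{proposition}\label{prop}
Suppose $\mathcal H_0$ holds, $\mathcal X=\mathcal Y=[0,1]$, and $B=O(n^c)$.
Suppose there is a constant $\epsilon>0$ such that, with probability at least
$\epsilon$ over $Z$, both $P_{X|Z}$ and $P_{Y|Z}$ have densities bounded below
by $\epsilon$. Then {\rm(C3)} holds with $K=O(\sqrt{\log n})$.
\end{proposition}

Our first theorem removes the generators from the statistic and from its
replicates at the same time. Set $W_{i0}=1$, and define
\[
S_{jk}=\frac1{\sqrt n\,\sigma_k}\sum_{i=1}^nW_{ij}\xi_{ik},\qquad j\ge0 .
\]

\begin{theorem}[Double robustness]\label{thm:dr}
Suppose $\mathcal H_0$ and {\rm(C1)--(C3)} hold. Then, for every fixed $r$,
\[
\max_{0\le j\le r}\max_k|\widehat S_{jk}-S_{jk}|
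=O_p\big(Kn^{1/2-\kappa_x-\kappa_y}\big).
\]
\end{theorem}

The true conditional laws also satisfy (C2), so the theorem applies to the
oracle statistic $T^*$ that samples from them. With $K=O(\log n)$ we obtain
$n^{-1/2}(\widehat T-T^*)=O_p(n^{-\kappa_x-\kappa_y}\log n)$. This is Theorem 2
of \citet{shi}, under the null hypothesis and the normalization used in its
proof.

The symmetry described in the introduction enters through the following lemma.
For an array, $\|\cdot\|_\infty$ denotes the largest absolute entry.

\begin{lemma}\label{lem:rank}
Fix $r\ge1$ and let $N\le n^{O(1)}$. For each $n$, let $x_1,\ldots,x_n$ be
i.i.d.\ centered arrays with rows $0,\ldots,r$ and $N$ columns, such that
$\E\|x_1\|_\infty^3\le n^{o(1)}$. Suppose the entries of $x_1$ have variance
one, and its rows are uncorrelated and have a common covariance matrix. Let
$V=n^{-1/2}\sum_ix_i$, and let $\widehat V$ be any random array with
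$\|\widehat V-V\|_\infty=o_p(\log^{-2}n)$. Then
\[
\Pr\Big(\max_k\widehat V_{0k}>\max_{1\le j\le r}\max_k\widehat V_{jk}\Big)
\to\frac1{r+1}.
\]
The same holds with $\ge$ in place of $>$.
\end{lemma}

The rows need not be independent, and their covariance matrix may be singular.
Together, Theorem~\ref{thm:dr} and Lemma~\ref{lem:rank} give the main result.

\begin{theorem}[Type-I error]\label{thm:level}
Suppose $\mathcal H_0$ and {\rm(C1)--(C3)} hold, with $\kappa_x+\kappa_y>1/2$.
Then, uniformly over $J\ge1$ and $0<\alpha<1$,
\[
\Pr(p\le\alpha)=\frac{\lfloor\alpha J\rfloor+1}{J+1}+o(1).
\]
In particular, $\Pr(p\le\alpha)=\alpha+o(1)$ if $J\to\infty$ at any rate.
\end{theorem}

This contains Theorem 3 of \citet{shi}. The requirement $J\to\infty$ is
implicit there, since their proof works with the exact bootstrap distribution.
The formula above shows that it cannot be dropped.

Finally, we record consistency against the alternatives considered in Theorem 4
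of \citet{shi}, namely
\[
\mathcal H_1^*:\ \E[\Cov\{f(X),g(Y)|Z\}]\ne0
\text{ for some square integrable }f(X)\text{ and }g(Y).
\]

\begin{theorem}[Power]\label{thm:power}
Let $X$ and $Y$ be real, and let the law of $(X,Y,Z)$ be fixed and satisfy
$\mathcal H_1^*$. Suppose {\rm(C1)} and {\rm(C2)} hold, $B\to\infty$, and the
networks \eqref{eq:net} have intercepts. Then $\Pr(p\le\alpha)\to1$ for every
$0<\alpha<1$.
\end{theorem}

Here $X$ and $Y$ may be unbounded. The intercepts matter: without them each
network is a constant plus an odd function, so all the monitored covariances
vanish when $X$ is symmetric and independent of $Z$, and $Y=|X|$.

\section{Discussion}
\label{sec:dis}

The level of a bootstrap test is a statement about the rank of the statistic
among its replicates. We have computed the law of this rank from an identity
between population covariances, without first proving that the bootstrap
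distribution is consistent. Theorems~\ref{thm:dr} and~\ref{thm:level} use the
accuracy of the generators only through (C2), and the form of the networks only
through (C3). They therefore apply to other conditional samplers and other
bounded transformations. The price of the moment argument is that it gives no
useful rate in Theorem~\ref{thm:level}. The original theorem claims none, and
the results of Section~\ref{sec:lit} remain the right tools when a rate is
wanted.

\appendix
\section{Proofs}

Let $\eta_1,\eta_2,\ldots$ be independent and centered, each either standard
normal or bounded by one in absolute value. Then $\E e^{t\eta_i}\le e^{t^2/2}$,
which gives Hoeffding's inequality: for a fixed vector $z$,
\begin{equation}\label{eq:H}
\Big|\sum_iz_i\eta_i\Big|\le\|z\|_2\log n
\quad\text{with probability at least }1-2e^{-(\log n)^2/2}.
\end{equation}
The failure probability is smaller than every power of $1/n$. Hence
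polynomially many such bounds, each possibly obtained conditionally, hold
simultaneously with probability tending to one. We work on this event whenever
we invoke \eqref{eq:H}.

The transformation functions are independent of everything else. To prove
Theorems~\ref{thm:dr} and~\ref{thm:level}, we may therefore take them to be an
arbitrary nonrandom sequence of lists obeying the inequality in (C3), since a
conclusion valid along every such sequence is valid uniformly. Shifting a
function or multiplying it by a positive constant changes neither $\widehat S$
nor $S$. So we take each function to have infimum $0$ and supremum $1$. Then
all true and estimated residuals lie in $[-1,1]$, and $\sigma_k\ge1/K$.

\subsection{Proof of Theorem \ref{thm:dr}}
\label{app:dr}

We drop the index $k$. All bounds are uniform in $k$. Write
$\|z\|_n^2=n^{-1}\sum_iz_i^2$, $\kappa=\min(\kappa_x,\kappa_y)$, and
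$\rho=n^{1/2-\kappa_x-\kappa_y}$. Since $\max(\kappa_x,\kappa_y)<1/2$, we have
$Kn^{-\kappa}\log n=o(\rho)$.

\medskip\noindent\textbf{Step 1: the residuals.}
Write $R_i=(u_i+\delta_i)(v_i+\varepsilon_i)$, where
\[
\delta_i=\E\{f(X_i)|Z_i\}-\frac1M\sum_mf(\widetilde X_i^{(m)}),
\]
and $\varepsilon_i$ is the same quantity for $g$ and $Y$. Let $d_i$ be the
total variation distance between $P_{X|Z=Z_i}$ and the law from which the
$\widetilde X_i^{(m)}$ are drawn. It does not depend on $k$. As $0\le f\le1$,
applying \eqref{eq:H} to the pseudo samples gives
$|\delta_i|\le d_i+M^{-1/2}\log n$. Each fold is independent of its generator,
so (C2) and Markov's inequality given the generator yield
$\|d\|_n=O_p(n^{-\kappa_x})$. The same reasoning applies to $Y$. Moreover,
$|R_i-\xi_i|=|\delta_i(v_i+\varepsilon_i)+u_i\varepsilon_i|
\le|\delta_i|+|\varepsilon_i|$. Thus
\begin{equation}\label{eq:res}
\|\delta\|_n=O_p(n^{-\kappa_x}),\qquad
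\|\varepsilon\|_n=O_p(n^{-\kappa_y}),\qquad
\|R-\xi\|_n=O_p(n^{-\kappa}).
\end{equation}

\medskip\noindent\textbf{Step 2: the numerators.}
Condition on all the pairs $(Y_i,Z_i)$ and on the auxiliary randomness. This
fixes $\varepsilon$, because the generators of $Y$ never use the $X_i$. Under
$\mathcal H_0$, the $u_i$ remain independent and centered. So \eqref{eq:H}
applies to $\sum_iu_i\varepsilon_i$, and symmetrically to $\sum_iv_i\delta_i$.
Since $R_i-\xi_i=u_i\varepsilon_i+v_i\delta_i+\delta_i\varepsilon_i$, the
Cauchy--Schwarz inequality gives
\[
|\widehat\sigma\widehat S_0-\sigma S_0|
\le(\|\varepsilon\|_n+\|\delta\|_n)\log n
+\sqrt n\,\|\delta\|_n\|\varepsilon\|_n=O_p(\rho).
\]
Under $\mathcal H_0$ the $\xi_i$ are centered, so their average satisfies
$|\bar\xi|\le n^{-1/2}\log n$ by \eqref{eq:H}. Centering a vector does not
increase its norm, and therefore
\[
\Delta:=\|R-\bar R-\xi\|_n\le\|R-\xi\|_n+|\bar\xi|=O_p(n^{-\kappa}).
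\]
For $1\le j\le r$, applying \eqref{eq:H} to the multipliers gives
$|\widehat\sigma\widehat S_j-\sigma S_j|\le\Delta\log n=O_p(\rho)$.

\medskip\noindent\textbf{Step 3: the denominators.}
By \eqref{eq:H}, we have $|\|\xi\|_n^2-\sigma^2|\le n^{-1/2}\log n$, and
$|S_j|\le K\log n$ for $0\le j\le r$. Since $\widehat\sigma$ differs from
$\|R-\bar R\|_n$ by at most $1/n$,
\[
|\widehat\sigma-\sigma|\le n^{-1}+\Delta+Kn^{-1/2}\log n=O_p(n^{-\kappa}).
\]
In particular, $\widehat\sigma\ge1/(2K)$ for all $k$ with probability tending
to one. Hence
\[
|\widehat S_j-S_j|
\le\frac{|\widehat\sigma\widehat S_j-\sigma S_j|
+|\sigma-\widehat\sigma|\,|S_j|}{\widehat\sigma}=O_p(K\rho),
\]
as claimed. \eop

\subsection{Proof of Lemma \ref{lem:rank}}
\label{app:rank}

Let $a$ and $b$ range over the $D=(r+1)N$ positions of the array. Put
$\chi_a=1$ if $a$ is in row $0$, and $\chi_a=0$ otherwise. Let $G$ be a
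centered Gaussian array with the same covariance $\Gamma$ as $x_1$. Its rows
are i.i.d. The union bound $\Pr(\|G\|_\infty>t)\le2De^{-t^2/2}$ gives
$\E\|G\|_\infty^m=O(\log^{m/2}n)$ for $m=1,3$. With $\beta=\log^2n$ and
$\lambda\in\mathbb R$, define the softmax weights of an array $s$, and the
total weight of row $0$, by
\[
\pi_a(s)=\frac{\exp(\beta s_a+\lambda\chi_a)}
{\sum_b\exp(\beta s_b+\lambda\chi_b)},\qquad
F_\lambda(s)=\sum_a\chi_a\pi_a(s)\in[0,1].
\]

\medskip\noindent\textbf{Step 1: smoothing.}
Let $A$ be the event in the lemma, with either inequality, and let
$\lambda_n=\log(nD)$. On $A$, a largest entry of $\widehat V$ lies in row $0$,
so for $\lambda=\lambda_n$ every position outside row $0$ has weight at most
$e^{-\lambda_n}$. Off $A$, a largest entry lies outside row $0$, so for
$\lambda=-\lambda_n$ every position in row $0$ has weight at most
$e^{-\lambda_n}$. Therefore
\[
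F_{-\lambda_n}(\widehat V)-n^{-1}\le\mathbb I(A)\le
F_{\lambda_n}(\widehat V)+n^{-1},
\]
and it suffices to prove that $\E F_{\pm\lambda_n}(\widehat V)\to1/(r+1)$.

\medskip\noindent\textbf{Step 2: replacement.}
For arrays $s,x,y$, write $\langle y\rangle=\sum_ay_a\pi_a(s+tx)$. With
products taken entrywise,
\[
\frac{d}{dt}\langle y\rangle
=\beta\big(\langle xy\rangle-\langle x\rangle\langle y\rangle\big).
\]
So differentiating a product of $m$ such averages produces $2m$ products of at
most $m+1$ averages, each with one more factor $\beta x$. Starting from
$F_\lambda(s+tx)=\langle\chi\rangle$, we see that its first and third
derivatives in $t$ are bounded by $2\beta\|x\|_\infty$ and
$2\cdot4\cdot6\,\beta^3\|x\|_\infty^3$, for every $\lambda$. The first bound
gives
\[
\E|F_\lambda(\widehat V)-F_\lambda(V)|
\le\E\min\{1,2\beta\|\widehat V-V\|_\infty\}\to0 .
\]
Now replace the summands $x_i$ of $V$, one at a time, by independent copies of
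$G$. The final normalized sum has the law of $G$. At each replacement, expand
$F_\lambda$ to second order about the sum of the other $n-1$ terms. That sum is
independent of the two exchanged terms, which have equal means and covariances,
so only the Taylor remainders differ in expectation. Adding the $n$ errors,
\[
|\E F_\lambda(V)-\E F_\lambda(G)|
\le8\beta^3n^{-1/2}\big(\E\|x_1\|_\infty^3+\E\|G\|_\infty^3\big)\to0 .
\]
Both bounds are uniform in $\lambda$.

\medskip\noindent\textbf{Step 3: symmetry.}
Since the rows of $G$ are i.i.d., $\E F_0(G)=1/(r+1)$. It remains to move
$\lambda$ from $0$ to $\pm\lambda_n$. Direct differentiation gives
$\partial_\lambda F_\lambda=F_\lambda(1-F_\lambda)\ge0$ and
$\partial\pi_a/\partial s_b=\beta\pi_a\{\mathbb I(a=b)-\pi_b\}$. Gaussian
integration by parts, which is valid for singular $\Gamma$ too, states that
$\E\{G_a\pi_a(G)\}=\sum_b\Gamma_{ab}\E\{(\partial\pi_a/\partial s_b)(G)\}$.
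Evaluate all weights at $G$ and sum over $a$. As $\Gamma_{aa}=1$ and
$\sum_a\pi_a=1$,
\[
\E\|G\|_\infty\ \ge\ \E\sum_aG_a\pi_a
\ =\ \beta\,\E\sum_{a,b}(1-\Gamma_{ab})\pi_a\pi_b
\ \ge\ 2\beta\,\E\{F_\lambda(1-F_\lambda)\}.
\]
The last inequality holds because $\Gamma_{ab}\le1$ always, while
$\Gamma_{ab}=0$ when exactly one of $a$ and $b$ is in row $0$. Integrating in
$\lambda$,
\[
\Big|\E F_{\pm\lambda_n}(G)-\frac1{r+1}\Big|
\le\frac{\lambda_n\E\|G\|_\infty}{2\beta}=O(\log^{-1/2}n).
\]
With Steps 1 and 2, this proves the lemma. \eop

\subsection{Proof of Theorem \ref{thm:level}}
\label{app:level}

Fix $r\ge1$. Use $N=2B^2$ columns, one for each pair $k$ and each sign, and set
\[
x_i=(\pm W_{ij}\xi_{ik}/\sigma_k),\qquad
\widehat V=(\pm\widehat S_{jk}),\qquad 0\le j\le r.
\]
The row maxima of $\widehat V$ are
$\widehat T,\widetilde T_1,\ldots,\widetilde T_r$. Under $\mathcal H_0$ we have
$\E\xi_{ik}=0$. Also, $\E(W_{ij}W_{ij'})=\mathbb I(j=j')$ for all $j,j'\ge0$.
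So $x_i$ has the mean and covariance required in Lemma~\ref{lem:rank}. Further,
$\|x_i\|_\infty\le K\max_{j\le r}|W_{ij}|$, so $\E\|x_i\|_\infty^3=O(K^3)$.
Since $\kappa_x+\kappa_y>1/2$, Theorem~\ref{thm:dr} gives
$\|\widehat V-V\|_\infty=o_p(\log^{-2}n)$.

Let $\mathcal F$ be generated by everything except the multipliers, and let
$q=\Pr(\widetilde T_1<\widehat T\,|\,\mathcal F)$. The replicates are i.i.d.\
given $\mathcal F$, so Lemma~\ref{lem:rank} yields
\[
\E q^r=\Pr\Big(\widehat T>\max_{1\le j\le r}\widetilde T_j\Big)
\to\frac1{r+1}=\E U^r ,
\]
where $U$ is uniform on $[0,1]$. This holds for every $r$, and polynomials are
dense in $C[0,1]$. Hence $q$ converges to $U$ in distribution. The limit has a
continuous distribution function, so
$\omega_n:=\sup_{0\le t\le1}|\Pr(q\le t)-t|\to0$.

Given $\mathcal F$, the count $Jp$ is binomial with parameters $J$ and $1-q$.
Thus $\Pr(p\le\alpha)=\E\phi(q)$, where
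\[
\phi(t)=\sum_{0\le m\le\alpha J}\binom Jm(1-t)^mt^{J-m}
\]
is nondecreasing with values in $[0,1]$. Integrating over the level sets of
$\phi$ gives $|\E\phi(q)-\E\phi(U)|\le\omega_n$, for all $J$ and $\alpha$. Each
summand of $\phi$ integrates to $1/(J+1)$, so
$\E\phi(U)=(\lfloor\alpha J\rfloor+1)/(J+1)$. This proves the theorem.

For the $p$-value with the inequality reversed, the second form of
Lemma~\ref{lem:rank} shows that
$q'=\Pr(\widetilde T_1\le\widehat T\,|\,\mathcal F)$ is asymptotically uniform.
The last paragraph then applies with $1-q'$ in place of $q$. \eop

\subsection{Proof of Theorem \ref{thm:power}}

Let $\mu=P_{XY}-\E(P_{X|Z}\otimes P_{Y|Z})$, so that
\[
I(f,g):=\E[\Cov\{f(X),g(Y)|Z\}]=\int f(x)g(y)\,\mu(dx,dy).
\]
Under $\mathcal H_1^*$ the signed measure $\mu$ is nonzero, so it gives nonzero
mass to some quadrant $(s,\infty)\times(t,\infty)$. As in \citet{cybenko}, the
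indicator of $(s,\infty)$ is a bounded pointwise limit of sigmoid nodes, for
example of $\mathrm{sigmoid}\{m^2(x-s)-m\}$ as $m\to\infty$. Hence $I\ne0$ for
some pair of networks, and by continuity on an open set of parameters.

Regard the sampled parameters as the first $B$ terms of an infinite i.i.d.\
sequence, and condition on that sequence. Almost surely some pair $k$ has
$I(f_k,g_k)\ne0$, and this pair is in use for all large $n$. The derivation of
\eqref{eq:res} used neither $\mathcal H_0$ nor a variance bound. Applied to
this pair, together with the law of large numbers, it gives
$\bar R_k\to I(f_k,g_k)$ in probability. Since $\widehat\sigma_k$ is bounded,
there is $c'>0$ such that $\widehat T\ge c'\sqrt n$ with probability tending to
one. Given $\mathcal F$, every bootstrap coordinate is a centered normal
variable with variance at most one. Therefore
$\E(p\,|\,\mathcal F)\le2B^2\exp(-\widehat T^2/2)\to0$ in probability. Bounded
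convergence gives $\E p\to0$, and Markov's inequality finishes the proof. \eop

\subsection{Proof of Proposition \ref{prop}}

We start with a Nikolskii-type inequality. There is a constant $C$, depending
only on $m_0$, such that
\begin{equation}\label{eq:nik}
\sup_{[0,1]}P^2\le C\int_0^1P^2
\end{equation}
for every linear combination $P$ of $2^{m_0}$ functions $e^{\nu_lx}$ with
$\nu_l\in[-1,1]$. Indeed, $P$ solves $\prod_l(d/dx-\nu_l)P=0$. Solutions depend
continuously on the $\nu_l$ and on the vector of initial values. Those with a
unit initial vector thus form a compact subset of $C[0,1]$ that excludes zero,
and the ratio $\sup P^2/\int P^2$ is bounded on it.

Let $h$ be a network \eqref{eq:net}, let $\Lambda=1+\sum_l|w_l|$, and let
$t\in\mathbb R$. Then $h-t=P/Q$, where $Q=\prod_l(1+e^{-w_lx-\tau_l})$ and $P$
is a combination of $2^{m_0}$ exponentials with exponents in
$[-\Lambda,\Lambda]$. On an interval of length $1/\Lambda$, the function $Q$
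varies by a factor of at most $e$. Rescaling \eqref{eq:nik} to each such
subinterval of $[0,1]$ gives
\[
\osc(h)^2\le4\sup_{[0,1]}(h-t)^2\le4e^2C\Lambda\int_0^1(h-t)^2 .
\]
Take $t=\E\{h(X)|Z\}$. Whenever the conditional density is at least $\epsilon$,
we obtain $\Var\{h(X)|Z\}\ge\epsilon\,\osc(h)^2/(4e^2C\Lambda)$, and likewise
for $Y$. Let $\Lambda^*$ be the largest $\Lambda$ among the sampled networks.
Under $\mathcal H_0$,
\[
\sigma_k^2=\E\big[\Var\{f_k(X)|Z\}\,\Var\{g_k(Y)|Z\}\big]
\ge\frac{\epsilon^3\,\osc(f_k)^2\,\osc(g_k)^2}{(4e^2C\Lambda^*)^2}.
\]
The networks are almost surely nonconstant, and $\Lambda^*$ is at most a
constant times $\sqrt{\log n}$ with probability tending to one. This gives
(C3). \eop

\end{document}
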